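# Collaborative Filtering Bandits on Arbitrary Item Lists: A Fourth-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

In collaborative filtering bandits, each of $d$ items splits $n$ users into a few clusters, and the items induce few distinct clusterings. The model was proposed for domains where users and content change quickly, yet its guarantees assume that candidate items are drawn at random or are always available. We study arbitrary sequences of users and of candidate lists of length $c$, with no gap between clusters. The best known regret bound there is the generic $\tilde O(c^{1/2}\sqrt{(n+d)T})$. We show that, if the sequence is fixed in advance, regret $\tilde O(c^{1/4}\sqrt{(n+d)T})$ is achievable, plus a term that depends on how often the same item is offered to the same user. We also show that the exponent $1/4$ cannot be improved, and that the optimal exponent becomes $1/2$ when the lists react to past feedback.

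## 1 Introduction

A recommender system rarely chooses from its whole catalogue. News stories expire, advertising campaigns target particular audiences, and a retrieval stage hands the system a different list of candidates at every visit. These lists are neither constant nor independent of the user.

Li, Karatzoglou and Gentile [10] introduced collaborative filtering bandits for such domains. In their model each item determines its own clustering of the users, and many items share a clustering. The hope is that the cost of learning scales with the number of users *plus* the number of items. Their analysis, however, needs random users, random lists and a gap between clusters.

In this paper we drop these three assumptions. When all items are always available and share one clustering, regret of order $\sqrt{(n+d)T}$ is possible for random users, with no further charge for the number of choices [9, 12]. On arbitrary lists of length $c$, general contextual bandit algorithms pay an extra factor $\sqrt c$. One would expect the truth to be one of these two rates.

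It is neither. For lists that are fixed in advance and do not keep offering a user the same item, the extra factor is $c^{1/4}$. Our algorithm exploits the fact that the responses of a single user to related items are correlated. These correlations reveal which items are badly predicted before that user's cluster is known. Our lower bound hides about $c$ different learning problems in the same lists, only one of which carries any signal. We also show that lists which react to feedback can erase the correlations completely, so that the factor $\sqrt c$ becomes necessary.

The results concern statistical limits. The algorithm is not computationally efficient.

## 2 Learning Model

We use the one-hot model analyzed in [10]. There are $n$ users, $d$ items, and $g$ partitions of the users, each into at most $m$ clusters. The *description* of item $x$ consists of the index $h(x)$ of a partition and of values $\theta_x(1),\dots,\theta_x(m)\in[-1,1]$. The mean payoff of $x$ for user $i$ is $u_{i,x}=\theta_x(j)$, where $j$ is the cluster of $i$ in partition $h(x)$. Partitions and descriptions are unknown, and no gap is assumed.

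There are at most $T$ rounds. In round $t$ the learner receives a user $i_t$ and a nonempty list $C_t$ of at most $c\le d$ items. It recommends $x_t\in C_t$ and observes a payoff $a_t\in[-1,1]$ with conditional mean $u_{i_t,x_t}$. Its regret is
$$R_T=\sum_t\Big(\max_{x\in C_t}u_{i_t,x}-u_{i_t,x_t}\Big).$$

The sequence $(i_t,C_t)$ is *oblivious* if it is fixed in advance. It may depend on $u$ in any way, and it is revealed online. It is *adaptive* if it may also depend on past recommendations and payoffs. It has *multiplicity* $r$ if no item occurs in more than $r$ lists of the same user. Small multiplicity expresses that content turns over.

The learner knows $n,d,g,m,c,r,T$. We set
$$M=n+d,\qquad L=\lceil C_0\,gm\ln(2ndT)\rceil,$$
where $C_0$ is a large absolute constant. The notation $\tilde O$ hides a fixed power of $L$.

## 3 Related Work

Online clustering of bandits was introduced in [6], which raised the question of removing the i.i.d. assumptions. The bound of [10] is asymptotic in $T$, and omits the cost of serving every user often enough to separate the clusters. The bound of [7] holds on any sequence, but needs a gap and contains a hardness term that can be linear in $T$. The analysis in [11] covers randomly perturbed sequences, again with a gap.

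For $g=1$, i.i.d. users and the full catalogue in every round, bounds of order $\sqrt{(n+d)T}$ were proved in [14] under incoherence conditions and in [9] without them. Lu and Zhang [12] obtained the optimal dependence on $m$. The algorithms of [9, 12] test a chosen item repeatedly on the same user, which changing lists can rule out.

On arbitrary sequences, the best bound we know comes from general contextual bandit algorithms [2, 5]. With $c$ actions and a finite class $\mathcal F$ containing the mean payoff function, SquareCB has regret $O(\sqrt{cT\ln|\mathcal F|})$, even for adaptive contexts [5]. After discretization this gives
$$\mathbb E R_T=\tilde O\big(\sqrt{cMT}\big).\tag{1}$$

Several of our tools are borrowed. Elimination in independent layers goes back to [1]. The use of a prior together with the chain rule for information follows [15, 3]. Our filters adapt the fingerprints of the graph container method [8], and the end of Section 5.4 is a generalization argument in the style of [16]. The oblivious lower bound packs induced subgraphs in the spirit of [17], and uses two-function hypercontractivity [13]. An inequality related to Lemma 5, for decision trees, appears in [18].

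## 4 The Algorithm

We begin with two reductions. The learner can replace each payoff by a $\pm1$ coin with that mean, so we assume $a_t\in\{-1,1\}$. Next, let $\Delta$ be the power of two in $(T^{-2}/2,T^{-2}]$. Rounding all values $\theta_x(j)$ to multiples of $\Delta$ changes the law of a run by at most $1/T$ in total variation, and the expected regret by $O(1)$.

There are now at most $e^{LM/2}$ matrices $u$, and finitely many oblivious instances and deterministic learners. By the minimax theorem, it suffices to bound the average regret under an arbitrary *known prior* on oblivious instances.

The algorithm is a pipeline of *modules*. A module reads a *stream* of rounds, each with a user, a list and any labels attached by earlier modules. We regard the hidden matrix $u$ as part of the stream. An *entry* $e$ is an occurrence of an item in a list, and $u_e$ is its mean payoff.

In each round, a module of *rate* $\rho$ *takes* the round with probability at most $\rho$. It then recommends an entry, and it alone sees the payoff. Otherwise it passes the round on. Since the sequence is oblivious and no information flows backwards, **the stream entering a module is independent of that module's coins and payoff noise**. Each module knows the law of its stream.

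Modules are grouped into *chains*. A chain either predicts the mean of an entry or *defers* the entry. Its first module makes rough predictions, and the others look for entries on which these predictions may be wrong. The chains are constructed in Section 5. Figure 1 shows how they are used.

> **Init.** Let $\varepsilon_*$ be the smallest power of two that is at least $(\sqrt c\,M/T)^{1/2}$. Create one chain of rate $\varepsilon_*/\varepsilon$ for each accuracy $\varepsilon=\frac12,\frac14,\dots,\varepsilon_*$, each of $\lceil\log_2(cT)\rceil$ stages, and each $s=1,2,4,\dots$ below $2c$.
>
> **Round $t$.** Set $A=C_t$. For $\varepsilon=\frac12,\frac14,\dots,\varepsilon_*$:
> 1. Set $B=A$.
> 2. For each stage in turn, while $B\neq\emptyset$, pass $(i_t,B)$ to the chain with $s/2<|B|\le s$. If a module takes the round, the round ends. Otherwise record the predictions and replace $B$ by the deferred items.
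> 3. Predict $0$ on what is left of $B$. Remove from $A$ every item whose prediction is more than $2\varepsilon$ below the largest.
>
> If no module took the round, recommend any item of $A$.

*Figure 1: The algorithm.*

## 5 Regret Analysis

The following theorem is our main guarantee.

**Theorem 1.** *There is an algorithm which, for every matrix $u$ in the model and every oblivious sequence of multiplicity $r$, satisfies*
$$\mathbb E R_T=\tilde O\Big(c^{1/4}\sqrt{(n+d)\,T}+r\,c^3(n+d)\Big).$$

The first term dominates once $T\ge r^2c^6(n+d)$. Nothing is assumed about cluster sizes, user frequencies or the order of arrivals. The hidden power of $L$ is very large, and we have not tried to reduce it. We use the parameters
$$\lambda_1=L,\qquad\lambda_2=\lambda_1^{56},\qquad\Lambda=\lambda_2^{56}.$$

**Proposition 1.** *Let a stream have lists of length at most $s$, a power of two, and $T_0$ rounds in expectation. For every $\rho\in(0,1]$ there is a chain of at most $\Lambda L+1$ modules of rate $\rho$ that defers at most $sT_0/4$ entries in expectation. Moreover, for every $\varepsilon>0$, the expected number of rounds leaving the chain with some prediction wrong by more than $\varepsilon$ is at most*
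$$\frac{16\Lambda^4\sqrt s\,M}{\rho\varepsilon^2}+2Lrs^3M.$$

Ordinary online regression gives this bound with $s$ in place of $\sqrt s$.

*Proof of Theorem 1.* If $\varepsilon_*\ge1$ the bound is trivial. A chain only receives lists longer than $s/2$, so each stage at least halves the expected number of entries. At most one entry remains in expectation after the last stage.

The layer of accuracy $\varepsilon$ has rate $\rho=\varepsilon_*/\varepsilon$. In expectation it takes $\tilde O(\rho T)$ rounds, and errs by more than $\varepsilon$ in $\tilde O(\sqrt cM/(\rho\varepsilon^2)+rc^3M)$ rounds.

If no earlier layer has erred, the set $A$ entering this layer contains the best item, and all its items are $8\varepsilon$-optimal. Charge each round to the first layer that takes it or errs on it. Every other round costs at most $4\varepsilon_*$. Summing over layers gives $\tilde O(\varepsilon_*T+\sqrt cM/\varepsilon_*+rc^3M)$. ∎

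The rest of this section proves Proposition 1.

### 5.1 Rough predictions and a potential

Write $\langle\cdot\rangle_e$ for expectation given what a module has seen when the round of $e$ is presented. Suppose the module recommends each entry of some visible set with probability $p$, and then observes a $\pm1$ coin with mean $b_e$. Let $W$ be any variable determined by the stream and the module's initial randomness. Pinsker's inequality and the chain rule for mutual information give
$$p\,\mathbb E\sum_e\big(\langle b_e\mid W\rangle_e-\langle b_e\rangle_e\big)^2\le2H(W),\tag{2}$$
where the sum is over that set and $H$ denotes entropy.

Let $N_0=\lceil T_0/M\rceil$ and $N_1=rs^3$. If $N_0\le N_1$, predicting zero proves the proposition. So assume $N_0>N_1$, which implies $MN_0\le2T_0$. Cut each user's rounds into consecutive blocks of $N_0$, and *treat each block as a separate user*. The expected number of users is then at most $2M$.

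The first module recommends each entry with probability $\rho/s$. By (2) with $W=u$,
$$\mathbb E\sum_e(u_e-\langle u_e\rangle_e)^2\le LMs/\rho.\tag{3}$$
Let $\varepsilon_0$ be the smallest power of two with $\varepsilon_0^2\ge\Lambda^2M/(\rho T_0)$. The prediction $f_e$ is $\langle u_e\rangle_e$, rounded towards zero to a multiple of $\varepsilon_0$. The *tag* of $e$ is the pair formed by its item and $f_e$.

From now on $b_e=(u_e-f_e)/4\in[-\frac12,\frac12]$. The *energy* of a set of entries is $\sum b_e^2$. By (3), the expected total energy is at most $\Lambda^2Ms/\rho$. Later modules only remove entries from the stream, by deferring them or by taking their round, so these bounds persist.

A *pattern* is a triple $\kappa=(h,j,\alpha)$, where $h\le g$, $j\le m$, and $\alpha$ is a signed power of two with $\Delta/4\le|\alpha|\le1/2$. There are at most $L$ patterns. An entry $e$ on item $x$ *matches* $\kappa$ if
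$$h(x)=h\quad\text{and}\quad\frac{\theta_x(j)-f_e}{4\alpha}\in\big(\tfrac12,1\big].$$
This depends only on the tag and the item's description.

If user $i$ belongs to cluster $j$ of partition $h$, the remaining entries of $i$ that match $\kappa$ form a *bundle* $B$, and we write $\alpha_B=\alpha$. The bundles partition the entries with $b_e\ne0$. Within a bundle, $b_e/\alpha_B\in(\frac12,1]$. Define
$$w(y)=\min\Big\{1,\sqrt{y/N_1},\sqrt{N_0/y}\Big\},\qquad\Phi_i=\sum_{B\text{ of user }i}\alpha_B^2\,|B|\,w(|B|),\qquad\Phi=\mathbb E\sum_i\Phi_i.$$
Since $\sqrt y\,w(y)$ is nondecreasing, removing $k$ entries from $B$ lowers $\Phi_i$ by at least $\alpha_B^2k\,w(|B|)/2$.

**Lemma 1.** *If $\Phi\ge\Lambda^4\sqrt s\,M/\rho$, some module of rate $\rho$ defers at most $sT_0/(4\Lambda L)$ entries in expectation and lowers $\Phi$ by at least $\Phi/\Lambda$.*

*Proof of Proposition 1.* Initially $\Phi\le cT$. Hence at most $\Lambda L$ applications of Lemma 1 bring $\Phi$ below the threshold. An entry with error above $\varepsilon$ lies in a bundle with $|\alpha_B|>\varepsilon/4$. A bundle meets at most $\min\{|B|,N_0\}\le N_1+|B|w(|B|)$ rounds, and there are at most $2ML$ bundles in expectation. So the expected number of wrong rounds is at most $2MLN_1+16\Phi/\varepsilon^2$. ∎

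We now assume the hypothesis of Lemma 1. Let $N$ be the power of two for which the bundles of size in $(N/2,N]$ contribute most to $\Phi$. Set
$$\mathcal E_i=\frac{\Phi_i}{w(N)},\qquad\mathcal E=\frac{\Phi}{w(N)},\qquad D=\frac Ms\max\Big\{1,\frac N{N_0}\Big\}.$$
These bundles have expected energy at least $2\mathcal E/L$. Comparing with the total energy gives $w(N)\ge\Lambda/\sqrt s$. Also $N\le2rd$, because a user has at most $rd$ entries. It follows that
$$\Lambda^2rs^2\le N\le\frac{sN_0}{\Lambda^2},\qquad1\le D\le M,\qquad\frac{\rho\,\mathcal E}s\ge\Lambda^4\sqrt{MD},\qquad\mathbb E\sum_B\alpha_B^2|B|\le\sqrt s\,\mathcal E.\tag{4}$$
The definition of $w$ gives, for each user,
$$\sum_{B\text{ of user }i}\alpha_B^2|B|\,\min\Big\{\frac{|B|}N,\frac N{|B|}\Big\}^{1/2}\le\mathcal E_i.\tag{5}$$

Call a bundle and its entries *$K$-near* if $N/K\le|B|\le KN$. The $K$-near entries have expected energy at most $\sqrt K\mathcal E$. Moreover,
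$$\text{deferring $K$-near entries of expected energy }z\mathcal E\text{ lowers }\Phi\text{ by at least }\frac{z\Phi}{2\sqrt K}.\tag{6}$$

### 5.2 Filters

Fix a pattern $\kappa$ and $\lambda\in\{\lambda_1,\lambda_2\}$, and let $\tau=\lfloor sN_0/\Lambda^2\rfloor$. A *filter* $J$ is a set of at most $2rd/N$ items, each with a proposed description. There are at most $e^{D_0}$ filters, where
$$D_0=LrM/N,\qquad1\le D_0\le\frac{LD}{\Lambda^2s}.\tag{7}$$

An entry is *early* for $J$ if at most $2rL$ entries of its user, up to and including itself, lie on items of $J$ and match $\kappa$ according to $J$. The filter *selects* the first $\tau$ early entries of each tag. Both notions can be evaluated online from $J$.

**Lemma 2.** *There is a filter $J^*$, determined by the stream, with the following properties. For every user, the first $\lambda N$ entries matching $\kappa$ are early, and no matching entry after the first $4\lambda N$ is early. In expectation, $J^*$ selects at most $\Psi=2LsT_0/\Lambda^2$ entries.*

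*Proof.* Include each item, with its true description, independently with probability $rL/(\lambda N)\le r/N$. The size constraint holds with probability at least $1/2$.

Among a user's first $\lambda N$ matching entries, the number on included items has mean at most $rL$. Among the first $4\lambda N$, if there are that many, it has mean $4rL$. Each item contributes at most $r$. By Chernoff's bound, each count falls on the wrong side of $2rL$ with probability at most $e^{-L/3}$. A union bound over at most $T$ users shows that $J^*$ exists.

Call a tag $(x,f)$ regular if $f$ is within $2\varepsilon_0$ of some $\theta_x(j)$. There are at most $5md$ regular tags, and they account for at most $5md\tau\le10msT_0/\Lambda^2$ selected entries. On any other entry the first module erred by more than $\varepsilon_0$ before rounding. By (3), there are at most $LsT_0/\Lambda^2$ such entries in expectation. ∎

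### 5.3 Locating the errors

Let $(\lambda,q)$ be $(\lambda_1,1/s)$ or $(\lambda_2,1)$. The module draws a *panel*, which contains each item independently with probability $q$. In every round it *watches* the first $k=qsL$ entries on panel items.

It recommends each watched entry with probability $p=\rho/k$. It then converts the payoff $a_t$ into a coin $Y_e=\pm1$ with mean $(a_t-f_e)/4$, and keeps only the coin. Given the stream, this coin has mean $b_e$. We set $Y_e=0$ if $e$ is not recommended.

Let $F$ be a set of items, determined by the stream, such that
$$q\,\mathbb E|F|\le L^3\Lambda^2D\quad\text{and the $\lambda$-near entries on $F$ have expected energy at least }\mathcal E/\lambda.\tag{8}$$
Fix a pattern $\kappa$ whose bundles carry at least $\mathcal E/\lambda^2$ of this energy, and let $V=q\lambda N$. Let $X_i$ consist of the first $V$ watched entries of user $i$ that lie on $F$, match $\kappa$ and are early for $J^*$. Put $X=\bigcup_iX_i$.

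The module does not know $X$. The next lemma says that its posterior nevertheless expects large errors there.

**Lemma 3.** *With $K=\lambda^{56}$,*
$$\mathbb E\sum_{e\in X}\big\langle b_e^2\,\mathbf 1\{e\text{ is $K$-near}\}\big\rangle_e\ge q\mathcal E/\lambda^{22}.$$

*Proof.* Let $Q=q^2N\mathcal E\ge1$. For $e\in X_i$, let $S_e$ be the sum of $Y_{e'}$ over the entries $e'\in X_i$ of earlier rounds.

*Step 1: $S_e$ is correlated with $b_e$.* Given the stream and the panel, the rounds are independent. Hence
$$\mathbb E\sum_{e\in X}S_eb_e=p\,\mathbb E\sum_i\Pi_i,$$
where $\Pi_i$ is the sum of $b_{e'}b_e$ over unordered pairs of $X_i$ from different rounds. Expanding the square of $\sum_{X_i}b_e$ shows that $\Pi_i\ge-\frac k2\sum_{X_i}b_e^2$. By (4), these lower bounds sum in expectation to at least $-LQ/\Lambda^2$.

Call a user good if it has a $\lambda$-near bundle of pattern $\kappa$ with $y\ge N/\lambda^5$ entries on $F$. The other $\lambda$-near bundles of this pattern have less than a $\lambda^{-4}$ fraction of their entries on $F$. By (5), these entries have expected energy at most $\lambda^{-7/2}\mathcal E$. Thus $\mathbb E\sum_{\rm good}\alpha^2y\ge\mathcal E/(2\lambda^2)$.

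All $y$ entries of a good user are early, and $qy\le V$. The number of them on panel items has mean $qy$ and variance at most $rqy$. The probability that some round has more than $k$ panel entries is at most $T/L!$. So, by Chebyshev's inequality and (4), with probability at least $1/2$ we have $|X_i|\ge qy/2\ge2k$. Since $X_i$ lies inside the bundle, in this case
$$\Pi_i\ge\frac{\alpha^2}4\cdot\frac{|X_i|(|X_i|-k)}2\ge\frac{\alpha^2q^2y^2}{64}.$$
Therefore
$$\mathbb E\sum_{e\in X}S_eb_e\ge pQ\Big(\frac1{256\lambda^7}-\frac L{\Lambda^2}\Big)\ge\frac{3pQ}{\lambda^8}.\tag{9}$$

*Step 2: moment bounds.* Let $\Theta_i$ be the sum of $|b_e|$ over the watched entries of user $i$ in bundles of size at most $N$. Define $\Theta'_i$ in the same way for sizes below $N/K$. The number of watched entries of a bundle has second moment at most $q^2|B|^2+qr|B|$. Apply Cauchy–Schwarz over the at most $L$ bundles of a user, and then (5) and (4). This gives
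$$\mathbb E\sum_i\Theta_i^2\le2LQ,\qquad\mathbb E\sum_i\Theta_i'^2\le2LQ/\sqrt K.$$
By (5), a bundle larger than $N$ has $\alpha_B^2\le\mathcal E_i/\sqrt{|B|N}$. Hence
$$\Xi_i=\Theta_i+V\sqrt{\mathcal E_i/N}$$
bounds the sum of $|b_e|$ over any $V$ watched entries of user $i$, and $\mathbb E\sum_i\Xi_i^2\le3\lambda^2Q$.

Let $Z_i^2$ be the maximum of $\Xi_i^2$ and of its posterior means over all rounds. There are at most $nT$ possible users, with $\Xi_i=0$ for those that never appear, and always $nT\,\Xi_i^2\le e^{L/2}$. Integrating Doob's weak-type maximal inequality upwards from level $1/(nT)$ gives
$$\mathbb E\sum_iZ_i^2\le1+L\,\mathbb E\sum_i\Xi_i^2\le\lambda^4Q.$$

*Step 3: the posterior mean inherits the correlation.* Let $W$ consist of $J^*$ and the panel items of $F$ with their descriptions. Then
$$H(W)\le D_0+L(q\mathbb E|F|+1)\le L^5\Lambda^2D.$$
Both $\mathbf 1\{e\in X\}$ and $S_e$ are determined by $W$ and the history. So $b_e$ can be replaced by $\langle b_e\mid W\rangle_e$ in (9).

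Given the stream and the panel, $S_e$ has second moment at most $pV+p^2\Xi_i^2$. Hence $\mathbb E\sum_XS_e^2\le2MpV^2+3\lambda^2p^2VQ$. By Cauchy–Schwarz and (2), dropping the conditioning on $W$ costs at most
$$\sqrt{H(W)\,(4MV^2+6\lambda^2pVQ)}\le pQ\,\lambda^5/\Lambda.$$
Here we used $pQ\ge V\Lambda^4\sqrt{MD}/\lambda^2$ and $D\le M$, both from (4). Thus
$$\mathbb E\sum_{e\in X}S_e\langle b_e\rangle_e\ge2pQ/\lambda^8.\tag{10}$$

*Step 4: the effect of one observation.* Fix $e',e\in X_i$, with $e'$ in an earlier round. Condition on the stream, the panel and the outcomes of all rounds except that of $e'$. Let $\langle\cdot\rangle^\circ$ be the posterior at $e$ with the outcome of that round omitted. If $Y_{e'}=\pm1$, then $\langle b_e\rangle_e$ equals
$$h_\pm=\frac{\langle b_e(1\pm b_{e'})\rangle^\circ}{\langle1\pm b_{e'}\rangle^\circ}.$$
So the conditional mean of $Y_{e'}\langle b_e\rangle_e$ is
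$$p\left[\frac{\langle b_eb_{e'}\rangle^\circ-\langle b_e\rangle^\circ\langle b_{e'}\rangle^\circ}{1-(\langle b_{e'}\rangle^\circ)^2}+b_{e'}\,\frac{h_++h_-}2\right].$$
Every likelihood factor lies in $[\frac12,\frac32]$. Therefore $|h_\pm|\le3\langle|b_e|\rangle^\circ$. For the same reason, $\langle\cdot\rangle^\circ\le3\langle\cdot\rangle_e$ on nonnegative variables, whatever the omitted outcome was. The conditional mean is thus at most
$$12p\big(\langle|b_eb_{e'}|\rangle_e+\langle|b_e|\rangle_e\langle|b_{e'}|\rangle_e+\langle|b_e|\rangle_e|b_{e'}|\big).$$

Now sum over $e'$. These are at most $V$ watched entries of user $i$, all visible when $e$ is presented. So $\sum|b_{e'}|\le\Xi_i$ also holds for every stream in the support of the posterior. With (10) we obtain
$$\mathbb E\sum_i\sum_{e\in X_i}\Big(\langle|b_e|\,\Xi_i\rangle_e+2Z_i\langle|b_e|\rangle_e\Big)\ge\frac Q{6\lambda^8}.\tag{11}$$

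*Step 5: only near bundles matter.* Split $|b_e|$ in (11) into three parts, according to whether its bundle is larger than $KN$, smaller than $N/K$, or $K$-near. For each part $b'_e$, the summand is at most $3Z_i\langle b_e'^2\rangle_e^{1/2}$.

For large bundles, $b_e'^2\le\Xi_i^2/(V^2\sqrt K)$. They contribute at most $3\lambda^4QK^{-1/4}$.

For small bundles, extend the sum to all watched entries, and let $A_i$ be the sum of $\langle b'_e\rangle_e$ over those of user $i$. The dual form of Doob's $L^2$ inequality states that $\|\sum_t\mathbb E[v_t\mid\mathcal F_t]\|_2\le2\|\sum_tv_t\|_2$ for nonnegative $v_t$. It gives $\mathbb EA_i^2\le4\mathbb E\Theta_i'^2$. So the contribution is at most
$$\mathbb E\sum_i(\Theta'_i\Xi_i+2Z_iA_i)\le\lambda^4QK^{-1/4}.$$

These two parts total at most $4Q/\lambda^{10}$, so the near part contributes at least $Q/(7\lambda^8)$. By Cauchy–Schwarz it contributes at most $3\sqrt{V\lambda^4Q\,\Sigma}$, where $\Sigma$ is the left side in the lemma. Hence $\Sigma\ge q\mathcal E/(441\lambda^{21})$. ∎

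### 5.4 Proof of Lemma 1

Call an item *heavy* if either of the following holds, and *light* otherwise:

- its $\lambda_2$-near entries have energy above $\mathcal E/D$;
- more than $\tau$ of its entries are among the first $4LN$ entries of their user that match some pattern.

The expected number of heavy items is at most $\sqrt{\lambda_2}D+8L^2MN/\tau\le L^3\Lambda^2D$.

**Case A: the $\lambda_2$-near entries on heavy items have expected energy at least $\mathcal E/\lambda_2$.** Apply Lemma 3 with $(\lambda,q)=(\lambda_2,1)$ and $F$ the set of heavy items. Defer $e$ with probability $\langle\mathbf 1\{e\in X\}\rangle_e$.

The expected number of deferrals is $\mathbb E|X|\le2M\lambda_2N\le4\lambda_2sT_0/\Lambda^2$. The expected $\Lambda$-near energy deferred equals the left side in Lemma 3, so it is at least $\mathcal E/\lambda_2^{22}$. By (6), $\Phi$ drops by at least $\Phi/(2\lambda_2^{50})\ge\Phi/\Lambda$.

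**Case B: otherwise.** Now (8) holds with $(\lambda,q)=(L,1/s)$ and $F$ the set of light items. Lemma 3 locates errors only on the panel, and we must extend this knowledge to the other items.

Every $e\in X$ is selected by $J^*$. Indeed, all early entries with the tag of $e$ match $\kappa$, so they are among the first $4LN$ matching entries of their users. Since the item is light, there are at most $\tau$ of them.

Let $\omega_e=b_e^2$ if $e$ is $\lambda_2$-near and on a light item, and $\omega_e=0$ otherwise. Let $\nu_e=\langle\omega_e\rangle_e$ if $e$ is watched, and $\nu_e=0$ otherwise. Heavy items contribute at most $q\mathcal E/\lambda_2$ to the sum in Lemma 3. Hence
$$\mathbb E\sum_{e\text{ selected by }J^*}\nu_e\ge\frac{q\mathcal E}{L^{23}},\qquad\mathbb E\sum_e\nu_e\le L^{28}q\mathcal E.\tag{12}$$

The module runs exponential weights over all filters, starting from equal weights. Set $\mu=6L^{23}D_0/(q\mathcal E)$ and $\beta=D_0/\Psi$. By (4) and (7), both are at most $1/2$. For each entry $e$ in order, the module does the following.

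1. It defers $e$ with probability $P_e$, the weighted fraction of filters that select $e$.
2. It draws a *mark* $\xi_e\in\{0,1\}$ with mean $\mu\nu_e$.
3. It multiplies the weight of every filter that selects $e$ by $(1+\xi_e)(1-\beta)$.

The total weight is multiplied by at most $\exp(P_e(\xi_e-\beta))$ at entry $e$. Comparing it with the weight of $J^*$ gives
$$\sum_eP_e(\xi_e-\beta)\ge\sum_{e\text{ selected by }J^*}(\xi_e\ln2-2\beta)-D_0.$$
By (12) and Lemma 2, the right side has expectation at least $(6\ln2-3)D_0\ge D_0$. The set $\Gamma$ of marked entries satisfies $\mathbb E|\Gamma|\le6L^{51}D_0$. Consequently,
$$\mathbb E\sum_eP_e\le6L^{51}\Psi\le\frac{sT_0}{4\Lambda L},\qquad\mathbb E\sum_{e\text{ watched}}P_e\omega_e=\mathbb E\sum_eP_e\nu_e\ge\frac{q\mathcal E}{6L^{23}}.\tag{13}$$

It remains to show that the probabilities $P_e$ have not overfitted the panel. Given the stream, they are determined by the small set $\Gamma$. For an item $x$, let
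$$G_x(\Gamma)=\frac D{\mathcal E}\sum_{e\text{ on }x}P_e\omega_e.$$
This lies in $[0,1]$, by the definition of light items. The panel is independent of the stream, so for every fixed stream and fixed $\Gamma$,
$$\mathbb E\exp\Big(\sum_{x\in\text{panel}}G_x(\Gamma)-2q\sum_xG_x(\Gamma)\Big)\le1.$$
Sum these inequalities with weights $(cT)^{-|\Gamma|}$, whose total is at most $\exp(1)$. Keep only the term of the actual $\Gamma$ and apply Jensen's inequality. This gives
$$\mathbb E\sum_{e\text{ watched}}P_e\omega_e\le2q\,\mathbb E\sum_eP_e\omega_e+\frac{\mathcal E}D\big(1+\mathbb E|\Gamma|\ln(cT)\big).$$
By (7), the last term is at most $q\mathcal EL^{53}/\Lambda^2$. So (13) shows that the module defers $\lambda_2$-near energy at least $\mathcal E/L^{24}$ in expectation. By (6), $\Phi$ drops by at least $\Phi/(2L^{52})\ge\Phi/\Lambda$. ∎

## 6 Lower Bounds

The next two theorems show that the exponent in Theorem 1 is optimal and that obliviousness is needed. Both use $\pm1$ payoffs and never offer an item twice to the same user. Auxiliary notation is local to this section.

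**Theorem 2.** *For every $\delta\in(0,\frac18)$ there are $\zeta>0$ and $c_0$ with the following property. Let $d=n$, $c\ge c_0$ and $cn\ln n\le T\le n^{1+\zeta}$. For every algorithm there is an oblivious instance with $g=2$, $m=3$ and $r=1$ on which*
$$\mathbb ER_T\ge\zeta\,c^{1/4-\delta}\sqrt{nT}\,/(\ln n)^{3/2}.$$

**Theorem 3.** *Let $c\ge2$, $T\ge cn$ and $d\ge6\sqrt c\,(T/n)^{3/2}$. For every algorithm there is an adaptive instance with $g=m=2$ and $r=1$ on which $\mathbb ER_T\ge\sqrt{cnT}/85$.*

To compare the results, fix $g\ge2$ and $m\ge3$, and take $d=n$, $r=1$, $c\ge c_0$ and $c^6n\ln n\le T\le n^{1+\zeta}$. Up to logarithmic factors, the minimax regret divided by $\sqrt{nT}$ is then bounded as follows.

| Sequence | Lower bound | Upper bound |
|---|---|---|
| Oblivious | $c^{1/4-\delta}$ (Theorem 2) | $c^{1/4}$ (Theorem 1) |
| Adaptive | $c^{1/2}$ (Theorem 3) | $c^{1/2}$ (the known bound (1)) |

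### 6.1 Oblivious lists

We need two lemmas. The first shows that the hard instance has no dense spots on which a learner could concentrate.

**Lemma 4.** *Let $\beta\le\delta/24$. Put each element of a finite set, independently, in $A$ only with probability $\beta$, in $B$ only with probability $\beta$, and otherwise in neither. Then all $[0,1]$-valued functions $f,f'$ satisfy*
$$\mathbb E[f(A)f'(B)]\le\big(\mathbb Ef(A)\,\mathbb Ef'(B)\big)^{1-\delta}.$$

*Proof.* Let $p=1/(1-\delta)$. It suffices to prove $\mathbb E[ff']\le\|f\|_p\|f'\|_p$ for nonnegative functions. This inequality passes to products by applying it one coordinate at a time, so consider a single element.

Normalize $\mathbb Ef=\mathbb Ef'=1$. Put $y=f(1)-f(0)$ and $y'=f'(1)-f'(0)$, so that $y,y'\ge-2$. With $\varphi(y)=\min\{y^2,|y|\}$,
$$\mathbb E[ff']=1-\beta^2yy'\le1+2\beta^2(\varphi(y)+\varphi(y')).$$
By Jensen's inequality and the bound $v\ln v-v+1\ge\varphi(v-1)/3$,
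$$\ln\|f\|_p\ge\delta\,\mathbb E[f\ln f-f+1]\ge\delta\beta\varphi(y)/12.$$
The same holds for $f'$, and $2\beta^2\le\delta\beta/12$. ∎

The second lemma controls the learner's adaptivity.

**Lemma 5.** *Let $a_1,\dots,a_T$ be independent fair signs, let $\iota_t\in\{0,1\}$ be predictable, and let $q=\ln(T+1)\ge2$. For a fixed family $\mathcal F$ of $j$-subsets of $\{1,\dots,T\}$, put*
$$P=\sum_{F\in\mathcal F}\prod_{t\in F}\iota_ta_t,\qquad Q=\sum_{F\in\mathcal F}\prod_{t\in F}\iota_t.$$
*Then $\|P/\sqrt Q\|_q\le(11q)^j$, where $0/0=0$.*

*Proof.* We use induction on $j$, the case $j=0$ being clear. Group the sets by their last element, so that $P=\sum_t\iota_ta_tP_t$ and $Q=\sum_t\iota_tQ_t$. By induction, $R=\max_t|P_t|/\sqrt{Q_t}$ satisfies $\|R\|_q\le e(11q)^{j-1}$.

For $v=0,\dots,T$, let $P^{(v)}$ keep the terms of $P$ for which $\sum_{t'\le t}\iota_{t'}Q_{t'}\le2^v$. This is a martingale whose square function is at most $2^{v/2}R$. For $q\ge2$, Burkholder's inequality bounds the $L^q$ norm of a martingale by $q-1$ times that of its square function [4]. So $\|P^{(v)}\|_q\le q2^{v/2}\|R\|_q$.

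If $2^{v-1}<Q\le2^v$, then $P=P^{(v)}$. Hence $\|P/\sqrt Q\|_q\le\sqrt2\,(T+1)^{1/q}q\|R\|_q\le(11q)^j$. ∎

*Proof of Theorem 2.* We prove the bound with $2\delta$ in place of $\delta$, which suffices. Constants may depend on $\delta$.

*The lists.* Choose integers $b\ge24/\delta$ and $K_0\ge b^{1/\delta}$. Let $K=K_0^k$ be the largest power of $K_0$ not exceeding $c$. Set
$$\beta=1/b,\qquad\pi=\beta^k\ge K^{-\delta},\qquad W=b^{kK_0}=K^{O(1)}.$$
Since $K\le n^\zeta$, we can discard at most half of the users and items so that $W$ divides $n$. Let $N=T/n\ge K\ln n$.

Give each user and each item a *type*, which is a subset of a $k\times K_0$ array. The type frequencies are those of a random subset containing each cell independently with probability $\beta$. A *direction* $\ell$ consists of one cell from each of the $k$ rows, so there are $K$ directions. Let $U_\ell$ and $I_\ell$ be the users and the items whose type contains $\ell$. Both sets have size $\pi n$.

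In each round draw a uniform user, say of type $A$. For each direction $\ell\subseteq A$, draw a type $B$ with $A\cap B=\ell$ that contains each cell outside $A$ independently with probability $\beta/(1-\beta)$. Then draw a uniform item of type $B$. The resulting user–item pair is an *$\ell$-edge*.

The item is put on the list unless it is already joined to the user by a path of fewer than $j_0$ earlier $\ell$-edges, where $j_0\ge2$ is a constant chosen below. Rounds with empty lists are dropped. The sequence is oblivious and has multiplicity one. The listed $\ell$-edges contain no cycle of length at most $j_0$, and *every listed pair in $U_\ell\times I_\ell$ is an $\ell$-edge*.

*The payoffs.* Under the law $\mathbb P_0$ all means are zero. Choose a direction $\ell$ whose edges the learner recommends at most $T/K$ times in expectation under $\mathbb P_0$. Let $B_0=\lceil10T/K\rceil$, and let $\mathcal A$ be the event that fewer than $B_0$ such edges are recommended. Then $\mathbb P_0(\mathcal A)\ge0.9$. Let $H$ be the graph formed by the first $B_0$ recommended $\ell$-edges.

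Under $\mathbb P_1$ we draw independent fair signs $\sigma_i$ and $v_x$. We set $u_{i,x}=\eta\sigma_iv_x$ on $U_\ell\times I_\ell$, and $u_{i,x}=0$ elsewhere. This matrix has $g=2$ and $m=3$. On $\mathcal A$, the likelihood ratio of $\mathbb P_1$ to $\mathbb P_0$ is
$$Z=\mathbb E_{\sigma,v}\prod_{t\in H}(1+\eta a_t\sigma_{i_t}v_{x_t})=\sum_F\eta^{|F|}\prod_{t\in F}a_t,$$
where $F$ ranges over the subgraphs of $H$ with all degrees even. We show that $Z$ is usually close to one.

*The norm of $H$.* The biadjacency matrix of all drawn $\ell$-edges is a sum of independent matrices of norm at most one, with variance parameter at most $N$. By the matrix Bernstein inequality [19], with probability at least $1-1/n$ it is within $O(\sqrt{N\ln n})$ of its mean in operator norm. Call this event $\mathcal G$.

Take $U\subseteq U_\ell$ and $I\subseteq I_\ell$, and put $y=\sqrt{|U||I|}/(\pi n)$. By Lemma 4, applied to the cells outside $\ell$, the expected number of $\ell$-edges in $U\times I$ is at most $\pi Ty^{2-2\delta}$. So on $\mathcal G$, the number $e_H(U,I)$ of edges of $H$ between $U$ and $I$ satisfies
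$$\frac{e_H(U,I)}{\sqrt{|U||I|}}\le\min\Big\{Ny^{1-2\delta}+O(\sqrt{N\ln n}),\ \frac{B_0}{\pi ny}\Big\}=O(NK^{-1/2+\delta}).$$
Here we use the first bound when $y\le K^{-1/2}$, and the second otherwise.

A nonnegative unit vector $z\in\mathbb R^n$ satisfies $\int_0^\infty|\{i:z_i>t\}|^{1/2}dt\le\sqrt{1+\ln n}$. Decomposing the top singular vectors into level sets therefore shows that, on $\mathcal G$, the biadjacency matrix of $H$ has norm at most
$$\varrho=CNK^{-1/2+\delta}\ln n$$
for a constant $C\ge1$.

*Cycles.* Put $\vartheta=K^{-\delta}/\varrho$, and let $\Sigma$ be the sum of $\vartheta^{\text{length}}$ over the cycles of $H$. To close a cycle of length $j$, a new edge must join the ends of an existing path of length $j-1$.

While the norm is at most $\varrho$, there are at most $n\varrho^{j-1}$ such user–item paths. Given the past, each pair is the next $\ell$-edge with probability at most $W/n^2$. Hence
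$$\mathbb E_0[\Sigma\,\mathbf 1_{\mathcal G}]\le NW\sum_{j>j_0}\vartheta^j\varrho^{j-1}\le2WK^{1/2-\delta j_0}\le1/K$$
for a large enough constant $j_0$. So $\Sigma\le1/5$ with probability at least $0.95$.

Let $Q_j$ count the even subgraphs of $H$ with $j$ edges. Each is an edge-disjoint union of cycles. So when $\Sigma\le1/5$, we have $\sum_{j\ge1}\vartheta^jQ_j\le e^\Sigma-1\le1/4$.

Define $\eta$ by $2(1100q\eta)^2=\vartheta$, with $q=\ln(T+1)$. Apply Lemma 5 conditionally on the lists, followed by Markov's inequality for each $j$. Except with probability $\sum_{j\ge1}100^{-j}$,
$$|Z-1|\le\sum_{j\ge1}(\vartheta/2)^{j/2}\sqrt{Q_j}\le\Big(\sum_{j\ge1}\vartheta^jQ_j\Big)^{1/2}.$$
Thus $\mathbb P_0(\mathcal A,\ Z\ge1/2)\ge0.8$, and so $\mathbb P_1(\mathcal A)\ge0.4$.

*The regret.* With high probability every vertex has at most $2N$ drawn $\ell$-edges. While this holds, a new $\ell$-edge is withheld from the list with probability at most $(2N)^{j_0}W/n$. This is negligible for small $\zeta$.

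The signs $\sigma_iv_x$ of distinct edges are pairwise independent. So with probability at least $0.9$, at least $\pi T/5$ lists contain an $\ell$-edge of mean $+\eta$. Each of these that is not recommended costs $\eta$. Therefore
$$\mathbb E_1R_T\ge0.3\,\eta\,(\pi T/5-B_0)=\Omega\Big(K^{1/4-2\delta}\sqrt{nT}/(\ln n)^{3/2}\Big).$$
Some realization of the lists and the signs attains this average. ∎

### 6.2 Adaptive lists

*Proof of Theorem 3.* The construction is a Doob $h$-transform of the simple random walk. Each user is served $N=\lfloor T/n\rfloor$ times. Let $H$ be the smallest even integer that is at least $\sqrt{8N/c}$, so that $H\le5\sqrt{N/c}$. The items are the integer triples $(\ell,y,v)$ with $1\le\ell\le c$, $|y|\le H/2$ and $1\le v\le N$. There are at most $d$ of them.

Draw $\ell^*$ uniformly, and draw independent fair signs $\sigma_i$. For user $i$, item $(\ell,y,v)$ has mean $\sigma_i/(H+\sigma_iy)$ if $\ell=\ell^*$ and $|y|<H/2$. All other means are zero.

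Let $Y_{i,\ell}$ be the sum of the payoffs so far of user $i$ on items with first coordinate $\ell$. This counter is frozen when it reaches $\pm H/2$. At the user's $v$-th visit, the list is $\{(\ell,Y_{i,\ell},v):1\le\ell\le c\}$.

Relative to a fair coin, a payoff $a$ on an unfrozen item $(\ell^*,y,v)$ has likelihood ratio
$$\frac{H+\sigma_i(y+a)}{H+\sigma_iy}.$$
These ratios telescope, so the whole history has likelihood ratio $\prod_i(1+\sigma_iY_{i,\ell^*}/H)$. Its average over the signs is exactly one. Hence the learner sees fair coins whatever $\ell^*$ is, and its expected total payoff is zero.

By Chebyshev's inequality, $Y_{i,\ell}$ freezes with probability at most $4/H^2$ times the expected number of its steps. Since $\ell^*$ is independent of the history, $Y_{i,\ell^*}$ freezes with probability at most $4N/(cH^2)\le1/2$. Given $\ell^*$ and the history, $\sigma_i=1$ with probability at least $1/4$.

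The best mean in a list is always nonnegative. It is at least $2/(3H)$ when $\sigma_i=1$ and $Y_{i,\ell^*}$ is not frozen. So $\mathbb ER_T\ge nN/(12H)\ge\sqrt{cnT}/85$, and some choice of $\ell^*$ and the signs attains this average. ∎

## 7 Conclusions

We have determined the optimal exponent of the list length for collaborative filtering bandits whose content turns over, with no stochastic assumption on users or lists and no gap. The exponent is $1/4$ when the lists are fixed in advance, and $1/2$ when they react to feedback. Changing lists thus have a polynomial price, but for oblivious lists general contextual bandit bounds overstate it.

Several questions remain open. Theorem 1 improves on (1) only when the term $rc^3(n+d)$ is small, and we do not know whether this term can be removed. The oblivious lower bound loses a factor $c^\delta$, and it covers balanced problems in which $c$ and $T/n$ are at most small powers of $n$. We have not determined the exact dependence on $g$, $m$ and the ratio $n/d$. Finally, it is open whether an efficient algorithm can attain the fourth-root rate.
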